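\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tl}{\underline{t}_i}
\newcommand{\tu}{\bar{t}_i}

\title{Selling an Item through Persuasion:\\ A Short Proof by Rescaling Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with commitment power privately observes the quality $q$ of an item, which buyer $i$ values at $\alpha(q)t_i$. The quality and the private types $t_i$ are independent, and each type has a positive continuous density on a compact interval. Fan and Shen showed that, when virtual values are monotone, it is optimal to offer the item to the buyer with the highest virtual value, provided that it reaches a threshold depending on $q$.

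We give a short, self-contained proof of this theorem. Let a buyer stay out when his type is in the bottom $1-\delta$ fraction, and otherwise understate it so that the type he imitates has the prior distribution. This cannot be profitable, and the derivative of his payoff at $\delta=1$ gives the required bound on revenue. No envelope formula or characterization of incentive compatibility is needed, and multi-round protocols are covered directly. The argument extends to irregular distributions and, under smoothness and monotonicity assumptions, to nonlinear valuations.
\end{abstract}

\section{Introduction}

The standard derivation of an optimal auction is due to \citet{myerson1981}. One characterizes all incentive compatible mechanisms by a monotonicity condition and an envelope formula, substitutes the formula into the revenue, and rearranges the integrals until virtual values appear.

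\citet{fan2024} follow this route for a seller who knows the quality of her item and commits to how she will disclose it, as in Bayesian persuasion \citep{kamenica2011}. They reduce interactive protocols to one-round mechanisms and characterize the feasible ones. Their main result, Theorem~2 of their paper, is that an explicit threshold mechanism is optimal for regular type distributions.

However, proving one mechanism optimal does not require a description of all the others. It requires one inequality: no buyer pays more in expectation than his virtual surplus. We show that this inequality is the first-order condition for a single explicit family of deviations.

\subsection{Our Results}

We prove the theorem of Fan and Shen under their assumptions, which are recalled in Section~\ref{sec:prelim}. The proof gives their allocation rule and their prices, and it gives optimality among all interactive protocols (Theorem~\ref{thm:main}). It consists of two short lemmas and invokes no result from mechanism design.

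Lemma~\ref{lem:price} is the familiar observation that a threshold mechanism is an average of posted prices. The simplification comes from Lemma~\ref{lem:bound}. Rank a buyer's types by quantile, with $0$ the highest. Let the type at quantile $\delta u$ act as the type at quantile $u$, for each $u\in[0,1]$, and let the types beyond quantile $\delta$ stay out. When this buyer takes part, he looks exactly like an equilibrium buyer. His payoff is therefore a smooth function of $\delta$, however complicated the mechanism is. Its derivative at $\delta=1$ is his expected virtual surplus minus his expected payment.

The same lemmas give the ironed version of the theorem (Theorem~\ref{thm:iron}). Their proofs also apply to smooth monotone valuations under a monotonicity condition on virtual surplus (Theorem~\ref{thm:general}).

\subsection{Related work}

Virtual values, their pointwise maximization, cutoff payments and ironing are all due to \citet{myerson1981}. The view of a virtual value as marginal revenue in quantile space is due to \citet{bulow1989}. Lemma~\ref{lem:price} and the ironing step in Section~\ref{sec:iron} adapt these classical arguments, and we claim no novelty for them.

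Myerson's theorem has several other proofs. \citet{alaei2013} derive it from revenue linearity, using monotonicity and revenue equivalence as inputs. \citet{cai2016} prove it for finite type spaces by duality, and \citet{kolesnikov2023} sketches a continuous duality proof based on integration by parts. Lemma~\ref{lem:bound} also adds up incentive constraints, and it can be viewed as a continuous relative of the flow of \citet{cai2016}. It uses only downward constraints. That these suffice is known: see \citet{berzack2026}, who use a one-sided envelope theorem, and the earlier work cited there.

Two further ideas lie behind our deviation. \citet{bergemann2017,bergemann2020} bound revenue in other auction models by testing a well-chosen family of deviations. \citet{hartline2010} transform a buyer's reports while preserving their distribution, in order to construct truthful mechanisms. We are not aware of an earlier derivation of the virtual surplus bound by rescaling quantiles.

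\section{Preliminaries}\label{sec:prelim}

The model is that of \citet{fan2024}. There is one item and a set $N=\{1,\dots,n\}$ of buyers. Buyer $i$ privately knows his type $t_i\in T_i=[\tl,\tu]$, whose distribution $F_i$ has a continuous, strictly positive density $f_i$ on $T_i$. The seller privately observes the quality $q$. The variables $t_1,\dots,t_n,q$ are independent, and their distributions are public.

The item is worth $v_i(t_i,q)=\alpha(q)t_i$ to buyer $i$, where $\alpha(q)>0$, and it is worth $r(q)$ to the seller. Utility is value minus payment. So that expected payoffs are defined, all functions are measurable and $\alpha(q)$ and $r(q)$ are integrable. We write $\E_{-i}$ for the expectation over $(t_{-i},q)$, and $z^+=\max\{z,0\}$.

\section{Mechanism Space}

We need only a few properties of the interaction between the seller and the buyers.

\begin{definition}[Protocol]
A protocol is a game to which the seller commits. Its rules may depend on $q$, but they depend on types only through the buyers' actions. Each buyer starts out knowing only his own type, and may leave at the start with utility $0$. Play determines an indicator $x_i$ that buyer $i$ gets the item, with $\sum_i x_i\le1$, and his total payment $m_i$.
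\end{definition}

By an \emph{equilibrium} we mean a Bayes--Nash equilibrium with integrable payments. This covers the general interactive protocols of Fan and Shen, which are finite trees and so have bounded payments.

\begin{definition}[One-round Mechanism \citep{fan2024}]
In a one-round mechanism $(\pi,p)$, the buyers report a type profile $t$, and the seller asks at most one of them to buy. Buyer $i$ is asked with probability $\pi_i(t,q)\ge0$, where $\sum_i\pi_i(t,q)\le1$. He learns only whether he is asked. If he is, he may buy at price $p_i(t_i)$ or decline.
\end{definition}

We abbreviate $\pi_i((y,t_{-i}),q)$ to $\pi_i(y)$.

\section{Problem Formulation}

Fix an equilibrium of a protocol. The seller's revenue, including the value of an unsold item, is
\begin{equation}\label{eq:obj}
U_0=\E\Big[r(q)+\sum_{i\in N}\big(m_i-r(q)x_i\big)\Big].
\end{equation}
Let $R_i(y)$ and $P_i(y)$ be the expectations of $\alpha(q)x_i$ and $m_i$ when buyer $i$ plays the strategy of his type $y$. By independence, they do not depend on his true type. Since he can leave or imitate any type,
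\begin{equation}\label{eq:ic}
U_i(t_i):=t_iR_i(t_i)-P_i(t_i)\ \ge\ \max\{0,\ t_iR_i(y)-P_i(y)\}
\qquad\text{for all } i\in N,\ t_i,y\in T_i.
\end{equation}

In a one-round mechanism with truthful reports and accepted offers,
\[
R_i(y)=\E_{-i}[\alpha(q)\pi_i(y)],\qquad P_i(y)=p_i(y)\,\E_{-i}[\pi_i(y)].
\]
The mechanism is \emph{feasible} if these functions satisfy \eqref{eq:ic}. Reporting truthfully and accepting is then an equilibrium, because declining yields $0$ after any report.\footnote{Payments are automatically integrable. Indeed, $0\le R_i\le\E[\alpha(q)]$, and \eqref{eq:ic} gives $\tl R_i(y)-U_i(\tl)\le P_i(y)\le yR_i(y)$. Hence $\E|m_i|=\E|P_i(t_i)|<\infty$.} Program~(8) of \citet{fan2024} is to maximize $U_0$ over feasible one-round mechanisms.

We call a feasible mechanism \emph{optimal} if no equilibrium of any protocol yields higher revenue. In particular, an optimal mechanism solves that program.

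\section{The Optimal Mechanism}

\begin{definition}[Virtual Value and Regularity \citep{myerson1981}]
The virtual value of buyer $i$ is
\[
\phi_i(y)=y-\frac{1-F_i(y)}{f_i(y)}.
\]
The problem is regular if every $\phi_i$ is non-decreasing.
\end{definition}

\begin{definition}[Threshold Rule]
Given scores $\lambda_i:T_i\to\mathbb{R}$, the threshold rule $\pi^*$ asks the lowest-indexed buyer $i$ with
\[
\lambda_i(t_i)\ \ge\ \eta_i(t_{-i},q):=\max\Big\{\max_{j\ne i}\lambda_j(t_j),\ \frac{r(q)}{\alpha(q)}\Big\},
\]
and asks nobody if there is no such buyer. We write $R_i^*(y)=\E_{-i}[\alpha(q)\pi_i^*(y)]$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~2]{fan2024}}]\label{thm:main}
Suppose that the problem is regular. The threshold rule with scores $\lambda_i=\phi_i$, together with the prices
\begin{equation}\label{eq:price}
p_i^*(t_i)=\frac{1}{\E_{-i}[\pi_i^*(t_i)]}
\bigg(\E_{-i}\big[v_i(t_i,q)\,\pi_i^*(t_i)\big]-\int_{\tl}^{t_i}R_i^*(y)\dd y\bigg),
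\end{equation}
is feasible and optimal. Its revenue is $\E\big[\max\{r(q),\ \alpha(q)\max_i\phi_i(t_i)\}\big]$.
\end{theorem}

We have made two conventions explicit. The price is $0$ when the denominator in \eqref{eq:price} vanishes, and ties are broken by index so that only one buyer is asked. If the $\phi_i$ are strictly increasing, ties between buyers have probability zero and affect neither prices nor expected payoffs.

\subsection{Feasibility of Threshold Mechanisms}

\begin{lemma}\label{lem:price}
For any non-decreasing scores, the threshold rule with prices \eqref{eq:price} is feasible, and under it
$\E[m_i]=\E[\alpha(q)\phi_i(t_i)x_i]$ for every $i$.
\end{lemma}

\begin{proof}
Given $(t_{-i},q)$, the function $\pi_i^*(y)$ is non-decreasing with values in $\{0,1\}$. So it is $0$ below and $1$ above the cutoff $\tau_i=\tu-\int_{T_i}\pi_i^*(y)\dd y$, and
\[
\int_{\tl}^{t_i}\pi_i^*(y)\dd y=(t_i-\tau_i)^+=(t_i-\tau_i)\,\pi_i^*(t_i).
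\]
Multiplying by $\alpha(q)$ and averaging shows that the bracket in \eqref{eq:price} equals $\E_{-i}[\alpha(q)\tau_i\pi_i^*(t_i)]$. This vanishes when the denominator does, so it always equals $P_i(t_i)$. Type $t_i$ reporting $y$ and accepting therefore gets
\[
\E_{-i}\big[\alpha(q)(t_i-\tau_i)\pi_i^*(y)\big]\le\E_{-i}\big[\alpha(q)(t_i-\tau_i)^+\big].
\]
The right side is non-negative and is attained at $y=t_i$, which proves \eqref{eq:ic}.

Since $\phi_if_i$ is the derivative of $-y(1-F_i(y))$, we also have
\[
\E[m_i]=\E_{-i}\big[\alpha(q)\,\tau_i\,(1-F_i(\tau_i))\big]
=\E_{-i}\Big[\alpha(q)\int_{\tau_i}^{\tu}\phi_i(y)f_i(y)\dd y\Big]
=\E[\alpha(q)\phi_i(t_i)x_i].\qedhere
\]
\end{proof}

\subsection{Deriving the Revenue Bound}

The next lemma is the only step of the proof that uses the incentive constraints of a competing mechanism. It does not assume regularity.

\begin{lemma}\label{lem:bound}
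In any equilibrium of any protocol, $\E[m_i]\le\E[\alpha(q)\phi_i(t_i)x_i]$ for every $i$.
\end{lemma}

\begin{proof}
Let $V(u)=F_i^{-1}(1-u)$ be the type at quantile $u$. For $u$ uniform on $[0,1]$, $V(u)$ has distribution $F_i$. The derivative $V'(u)=-1/f_i(V(u))$ is continuous on $[0,1]$, and $V(u)+uV'(u)=\phi_i(V(u))$. For $0<\delta\le1$, put
\[
D(\delta)=\delta\int_0^1\big[V(\delta u)\,R_i(V(u))-P_i(V(u))\big]\dd u .
\]
By \eqref{eq:ic}, type $V(\delta u)$ does not gain by imitating type $V(u)$, and $U_i\ge0$. Hence
\begin{equation}\label{eq:dev}
D(\delta)\le\delta\int_0^1U_i(V(\delta u))\dd u=\int_0^\delta U_i(V(u))\dd u\le\int_0^1U_i(V(u))\dd u=D(1).
\end{equation}
In the definition of $D$, the arguments of $R_i$ and $P_i$ do not involve $\delta$. As $R_i$ and $V'$ are bounded, we may take the left derivative at $\delta=1$ under the integral sign, and \eqref{eq:dev} gives
\[
0\le D'(1)=\int_0^1\big[\big(V(u)+uV'(u)\big)R_i(V(u))-P_i(V(u))\big]\dd u
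=\E[\alpha(q)\phi_i(t_i)x_i]-\E[m_i].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:obj}, Lemma~\ref{lem:bound} and $\sum_ix_i\le1$, every equilibrium of every protocol satisfies
\begin{equation}\label{eq:final}
U_0\le\E\Big[r(q)+\sum_{i\in N}x_i\big(\alpha(q)\phi_i(t_i)-r(q)\big)\Big]
\le\E\Big[\max\big\{r(q),\ \alpha(q)\max_i\phi_i(t_i)\big\}\Big].
\end{equation}
By regularity and Lemma~\ref{lem:price}, $(\pi^*,p^*)$ is feasible and makes the first inequality an equality. It makes the second an equality by the definition of $\pi^*$.
\end{proof}

\section{Generalizations}

The proof of the main theorem is complete. We now apply the method to the two extensions considered by Fan and Shen.

\subsection{Irregular Distributions}\label{sec:iron}

Let $\bar\phi_i$ be the ironed virtual value, a bounded non-decreasing function, and let
\[
\Delta_i(y)=\int_y^{\tu}\big(\bar\phi_i(z)-\phi_i(z)\big)f_i(z)\dd z .
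\]
Then $\Delta_i\ge0$, and $\Delta_i(y)>0$ only at interior points $y$ near which $\bar\phi_i$ is constant. Appendix~\ref{app:iron} gives the definition of $\bar\phi_i$ and verifies these standard facts.

\begin{theorem}[{\citealp[Theorem~3]{fan2024}}]\label{thm:iron}
In the model of Section~\ref{sec:prelim}, with or without regularity, the threshold rule with scores $\lambda_i=\bar\phi_i$ and prices \eqref{eq:price} is feasible and optimal.
\end{theorem}

\begin{proof}
It suffices to prove Lemma~\ref{lem:bound}, and the equality in Lemma~\ref{lem:price} for these scores, with $\bar\phi_i$ in place of $\phi_i$. The proof of Theorem~\ref{thm:main} then applies with the same replacement.

In any equilibrium, adding the constraints \eqref{eq:ic} for types $y$ and $z$ imitating each other gives $(y-z)(R_i(y)-R_i(z))\ge0$. So each set $\{R_i>c\}$ is an upper interval of $T_i$. Let $y_c$ be its left endpoint, or $\tu$ if it is empty. Since $R_i=\int_0^\infty\mathbf{1}\{R_i>c\}\dd c$,
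\[
\E\big[\alpha(q)(\bar\phi_i(t_i)-\phi_i(t_i))x_i\big]
=\E\big[(\bar\phi_i(t_i)-\phi_i(t_i))R_i(t_i)\big]
=\int_0^\infty\Delta_i(y_c)\dd c\ge0 .
\]
For the threshold rule, the left side equals $\E_{-i}[\alpha(q)\Delta_i(\tau_i)]$. The rule depends on buyer $i$'s report only through $\bar\phi_i$, so $\bar\phi_i$ cannot be constant near an interior cutoff. Thus $\Delta_i(\tau_i)=0$, and the left side vanishes.
\end{proof}

\subsection{General Utility Functions}

We now drop the form $v_i(t_i,q)=\alpha(q)t_i$ and keep the rest of the model. Write $v_i'$ for the derivative in the type, and define the virtual surplus
\[
J_i(y,q)=v_i(y,q)-v_i'(y,q)\,\frac{1-F_i(y)}{f_i(y)}.
\]
Feasibility again means that no type gains by leaving, misreporting or declining.

\begin{assumption}\label{as:smooth}
Each $v_i(\cdot,q)$ is non-decreasing and continuously differentiable. Both $|v_i|$ and $v_i'$ are bounded by an integrable function of $q$.
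\end{assumption}

\begin{assumption}\label{as:mono}
For all $i$ and $q$, the function $\max\{J_i(\cdot,q),r(q)\}$ is non-decreasing.
\end{assumption}

Fan and Shen sketch the case where $v_i$ is convex and non-decreasing in the type and $J_i/v_i'$ is non-decreasing. There $J_i^+=v_i'\cdot(J_i/v_i')^+$ is non-decreasing, so Assumption~\ref{as:mono} holds provided that $r\ge0$.

\begin{theorem}\label{thm:general}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:mono} hold. Let $\pi^*$ ask the lowest-indexed maximizer of $J_i(t_i,q)$ if the maximum exceeds $r(q)$, and nobody otherwise. Then $\pi_i^*(y)$ is non-decreasing in $y$. With its cutoff $\tau_i$ and the prices
\[
p_i^*(y)=\frac{\E_{-i}[v_i(\tau_i,q)\,\pi_i^*(y)]}{\E_{-i}[\pi_i^*(y)]}\qquad(\text{where }0/0=0),
\]
the mechanism is feasible and optimal.
\end{theorem}

\begin{proof}
The rule is unchanged if each $J_i$ is replaced by $\max\{J_i,r\}$, so it is monotone by Assumption~\ref{as:mono}. Type $t_i$ reporting $y$ and accepting gets
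\[
\E_{-i}\big[(v_i(t_i,q)-v_i(\tau_i,q))\pi_i^*(y)\big]\le\E_{-i}\big[(v_i(t_i,q)-v_i(\tau_i,q))^+\big],
\]
with equality at $y=t_i$ because $v_i(\cdot,q)$ is non-decreasing. So the mechanism is feasible. Since $J_if_i$ is the derivative of $-v_i(y,q)(1-F_i(y))$, it satisfies $\E[m_i]=\E[J_i(t_i,q)x_i]$, as in Lemma~\ref{lem:price}.

Given any equilibrium of any protocol, take $V$ as in Lemma~\ref{lem:bound}, let $u_i=1-F_i(t_i)$, and put
\[
D(\delta)=\delta\,\E\big[v_i(V(\delta u_i),q)\,x_i-m_i\big].
\]
Conditional on $u_i=u$, the bracket has mean equal to the payoff of type $V(\delta u)$ imitating type $V(u)$. So \eqref{eq:dev} holds, with $U_i$ the equilibrium utility. Assumption~\ref{as:smooth} permits differentiation under the expectation, which gives $0\le D'(1)=\E[J_i(t_i,q)x_i]-\E[m_i]$. As in \eqref{eq:final}, $U_0\le\E[\max\{r(q),\max_iJ_i(t_i,q)\}]$, with equality for $(\pi^*,p^*)$.
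\end{proof}

\section{Discussions}

\subsection{Comparison with the Standard Derivation}

The standard derivation studies the utility function $U_i$ of an unknown mechanism. It shows that $R_i$ is monotone and that $U_i$ is its integral, and then integrates by parts or exchanges the order of integration. These steps are in Lemmas~3 and~5 of \citet{fan2024}. Reducing the problem to Myerson's theorem would only move them into the citation.

Here they are replaced by \eqref{eq:dev} and one derivative of the known function $\delta V(\delta u)$. The proof of Theorem~\ref{thm:main} never establishes or uses monotonicity, continuity or differentiability of a competing mechanism's $R_i$, $P_i$ or $U_i$. Nor does it convert a protocol into a one-round mechanism, as their Theorem~1 does. Of the revelation principle it keeps only the remark that one type can imitate another.

The longer route gives more information about suboptimal mechanisms, namely an exact revenue formula and a one-round equivalent for each protocol. We do not reprove those statements, since optimality does not depend on them.

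\subsection{Connection with Myerson Auction}

The proof of Lemma~\ref{lem:price} shows that $p_i^*(t_i)$ is the mean of $\alpha(q)\tau_i$, conditional on buyer $i$ reporting $t_i$ and being asked. The amount $\alpha(q)\tau_i$ is what he would pay on winning Myerson's auction if $q$ were public. Accordingly, the optimal revenue in \eqref{eq:final} is the average over $q$ of the optimal revenue with known quality. When $q$ is constant, our argument proves Myerson's optimality theorem for independent private values with positive continuous densities on compact intervals.

\section{Conclusion}

In the model of Fan and Shen, a buyer can always rescale his quantile, and so he pays at most his virtual surplus in expectation. A threshold mechanism with non-decreasing scores is an average of posted prices, and so it collects exactly that amount. For a regular problem, their mechanism also maximizes virtual surplus pointwise, and it is therefore optimal.

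\appendix
\section*{Appendix}
\section{Omitted Details in Section~\ref{sec:iron}}\label{app:iron}

\begin{definition}[Ironing \citep{myerson1981}]
Let $H_i(\omega)=\int_0^\omega\phi_i(F_i^{-1}(z))\dd z$ for $\omega\in[0,1]$, and let $L_i$ be the greatest convex function with $L_i\le H_i$. The ironed virtual value is $\bar\phi_i(y)=L_i'(F_i(y))$, where $L_i'$ is the right derivative (the left derivative at $1$).
\end{definition}

Let $K=\max|\phi_i|$. The lines $H_i(0)-K\omega$ and $H_i(1)-K(1-\omega)$ lie below $H_i$, and hence below $L_i$. So $L_i=H_i$ at $0$ and $1$, and by convexity all slopes of $L_i$ lie in $[-K,K]$. Thus $L_i$ is Lipschitz, and $\bar\phi_i$ is bounded and non-decreasing. Substituting $\omega=F_i(z)$ in the definition of $\Delta_i$ gives
\[
\Delta_i(y)=H_i(F_i(y))-L_i(F_i(y))\ge0 .
\]
Suppose that $\Delta_i(y)>0$. Then $F_i(y)\in(0,1)$, and by continuity $\max_IL_i<\min_IH_i$ on some closed interval $I$ containing $F_i(y)$ in its interior. Replacing $L_i$ on $I$ by its chord gives a convex function between $L_i$ and $H_i$. By maximality, $L_i$ equals its chord on $I$, so $\bar\phi_i$ is constant near $y$.

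\end{document}
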